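\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newtheorem{thm}{Theorem}
\newtheorem{dfn}{Definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{coro}{Corollary}
\newtheorem{rmk}{Remark}
\newtheorem{cond}{Condition}
\renewcommand{\thecond}{C\arabic{cond}}
\allowdisplaybreaks

\title{Adaptation to the Ordinary Rank for Quasi-Bayesian Non-Negative Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Risk bounds for Bayesian non-negative matrix factorization depend on the non-negative rank of the target, which can be polynomially larger than its rank. We study when the quasi-posterior adapts to the ordinary rank. For an $m\times m$ matrix observed with noise variance $\sigma^2$, a heavy-tailed prior attains the minimax rate $\sigma^2m$ on all bounded non-negative matrices of rank at most four. With exponential, gamma or truncated Gaussian priors, the worst-case risk is at least $\sigma^2m^{3/2}$ already at rank three. At rank six, adaptation fails for a general class of priors with conditionally independent entries: the best possible rate is $\sigma^2m^{4/3}$, and heavy tails attain it. These rates hold up to logarithmic factors, in the worst case over a polynomial range of noise levels. They are derived from upper and lower bounds on the number of non-zero entries in non-negative factorizations of low-rank matrices.
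\end{abstract}

\section{Introduction}

Non-negative matrix factorization (NMF) represents a non-negative matrix $M$, exactly or approximately, as a product $UV^\top$ of two non-negative matrices with $K$ columns. The smallest $K$ allowing an exact representation is the non-negative rank of $M$. The method was popularized by \citet{LS}, and its Bayesian versions usually put exponential or gamma priors on the entries of the factors \citep{Cem,SWH,HBC}.
\medskip

\citet{AG} proved an oracle inequality for a quasi-Bayesian estimator built on a large family of such priors. For an $m\times m$ matrix with a bounded non-negative factorization of size $k$, their rate is $mk\log m$. They read this as adaptation to the unknown rank, and they observed that heavy tails improve the dependence of the bound on the magnitude of the factors. Asymptotic results for Bayesian NMF in fixed dimension are also expressed through the non-negative rank \citep[see][]{HME}.
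\medskip

The two ranks agree when the rank is at most two \citep{CR}. However, a matrix of rank three can have non-negative rank of order $\sqrt m$ \citep{FRT,KSZ}, while singular value thresholding estimates any matrix of rank $r$ at the rate $mr$ \citep{BSW}. Bayesian methods with signed factors enjoy similar guarantees \citep{MA,AR}. This leaves open whether Bayesian NMF adapts to the rank itself, and whether the choice of the prior affects the true risk or only its upper bound.
\medskip

This paper addresses both questions. Write the worst-case risk of a draw from the quasi-posterior as $\sigma^2m^{e}$, ignoring logarithms, so that the minimax rate corresponds to $e=1$. We obtain the following exponents.
\begin{center}
\begin{tabular}{l|cccc}
rank of $M$ & $3$ or $4$ & $5$ & $6$ & $r\to\infty$\\ \hline
light-tailed priors & $\geq 3/2$ & $\geq 3/2$ & $\geq 3/2$ & $\to 2$\\
heavy-tailed priors & $1$ & $\leq 4/3$ & $4/3$ & $\to 2$
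\end{tabular}
\end{center}
The lower bounds in the last row hold for a much wider class of priors, whatever their tails. The difference between the rows has a simple origin. A light-tailed prior pays for all the entries of every column that it uses. A heavy-tailed prior pays only for the non-zero entries, as in sparse regression \citep{DT}; see also \citet{AC} on adaptation through heavy tails. We show that every non-negative matrix of rank four has a non-negative factorization with many columns but a nearly linear number of non-zero entries, and that about $m^{4/3}$ entries are needed at rank six.
\medskip

Section~\ref{s:not} introduces the model, the priors and the estimator. The oracle inequality is stated in Section~\ref{s:up} and the lower bounds in Section~\ref{s:low}. Section~\ref{s:sparse} presents the underlying result on sparse factorizations, with related work and open problems. All proofs are gathered in Section~\ref{s:proofs}.

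\section{Notation}\label{s:not}

For a matrix $A$, we write $\|A\|_F$ for its Frobenius norm, $\|A\|_\infty$ for its largest entry in absolute value, and $\|A\|_0$ for its number of non-zero entries. Its rows and columns are $A_{i,\cdot}$ and $A_{\cdot,j}$. We put $[n]=\{1,\dots,n\}$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on the fixed parameters of a statement ($r$, $p$, $\kappa$ and the constants in the conditions below), and $m$ is always assumed large enough in terms of these parameters.

\subsection{Model}

We observe
$$Y=M+\mathcal{E},$$
where $M\in[0,1]^{m\times m}$ and the entries of $\mathcal{E}$ are independent centered Gaussian variables with known variance $\sigma^2$. Let $\N_r$ be the set of matrices in $[0,1]^{m\times m}$ of ordinary rank at most $r$. The noise level belongs to
$$\Sigma_\kappa=[m^{-\kappa},\sqrt m\,]$$
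for some fixed $\kappa>0$. In this range, the minimax squared Frobenius risk on $\N_r$ is of order $\sigma^2m$ for every fixed $r$.

\subsection{Prior}

A prior $\pi$ is a law on pairs $(U,V)$ of non-negative $m\times K$ matrices. It may depend on $m$, but not on $M$ or $\sigma$, and we assume $K\leq m^2$. The family of \citet{AG} is indexed by two densities $f$ and $h$ on $\R_+$:
\begin{equation}\label{prior}
\gamma_1,\dots,\gamma_K\ \text{i.i.d.}\sim h,\qquad
U_{i,\ell},V_{j,\ell}\mid\gamma\ \text{ independent}\sim \gamma_\ell^{-1}f(\cdot/\gamma_\ell).
\end{equation}
Our main lower bound does not require this form, but only the following.

\begin{cond}\label{C:gen}
There is a constant $c_0$ such that:
\begin{enumerate}
\item[(a)] given some latent variable, the entries of $U$ and $V$ are independent, and the law of each, restricted to $(0,\infty)$, has a density bounded by $c_0/x$;
\item[(b)] $\pi(\|UV^\top\|_F\leq m)\geq m^{-c_0m}$.
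\end{enumerate}
\end{cond}

Part (a) is scale invariant. It holds for \eqref{prior} whenever $xf(x)$ is bounded, and it also allows atoms at zero and a separate random scale for each entry. Part (b) says that the prior is able to shrink. It holds for \eqref{prior} when $K\leq 2m$, $f$ has a second moment and $\int_0^\varepsilon h$ is bounded below by a power of $\varepsilon$, which covers the assumptions of \citet{AG}.
\medskip

The next two conditions describe heavy and light tails.

\begin{cond}\label{C:heavy}
The prior is \eqref{prior}. There are constants $c_1,\zeta,S_f>0$, and a number $\beta\in(0,1]$ with $1\leq\beta K\leq 2m$, such that $\int x^2f(x)\dd x\leq S_f$ and
$$f(x)\geq c_1(1+x)^{-\zeta}\quad(x>0),\qquad h(x)\geq c_1^\beta\beta x^{\beta-1}\quad(0<x\leq\beta).$$
\end{cond}

\begin{cond}\label{C:light}
The prior is \eqref{prior}. There are constants $a,c_2>0$ such that, for all $x,y\geq0$,
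$$\int_x^\infty f\leq c_2e^{-x^a},\qquad \int_x^{x+y}f\leq c_2y^a.$$
\end{cond}

The number $\beta$ may depend on $m$. Here are the main examples.
\begin{enumerate}
\item Let $f(x)\propto(1+x)^{-\zeta}$ with $\zeta>3$, let $h$ be uniform on $[0,2]$, and let $K\leq2m$. Then \ref{C:gen} and \ref{C:heavy} hold, with $\beta=1$. These densities are among those proposed by \citet{AG}.
\item With the same $f$, let $h$ be the $\Gamma(1/K,1)$ density, in the spirit of gamma process NMF \citep{HBC}. Then \ref{C:gen} and \ref{C:heavy} hold for every $K\leq m^2$, with $\beta=1/K$.
\item Exponential, gamma and truncated Gaussian densities $f$ satisfy \ref{C:light}.
\end{enumerate}

\subsection{Quasi-posterior and estimator}

\begin{dfn}
For $\lambda>0$, the quasi-posterior and its mean are
$$\widehat\rho_\lambda(\mathrm{d}U,\mathrm{d}V)\propto e^{-\lambda\|Y-UV^\top\|_F^2}\,\pi(\mathrm{d}U,\mathrm{d}V),\qquad
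\widehat M_\lambda=\int UV^\top\dd\widehat\rho_\lambda.$$
Unless stated otherwise, $\lambda=1/(4\sigma^2)$. The risk of a draw from the quasi-posterior is
$$\Risk(M,\sigma)=\E\int\|UV^\top-M\|_F^2\dd\widehat\rho_\lambda .$$
\end{dfn}

The value $\lambda=1/(4\sigma^2)$ is that of \citet{AG}, while $\lambda=1/(2\sigma^2)$ gives the usual posterior. The risk $\Risk$ measures the quality of the factorizations that the method produces, and it dominates $\E\|\widehat M_\lambda-M\|_F^2$.

\section{An oracle inequality}\label{s:up}

For $r\geq3$, put
$$e_r=2-\frac{2}{\lceil r/2\rceil},\qquad\text{so that}\quad e_3=e_4=1,\quad e_5=e_6=\frac43 .$$

\begin{thm}\label{t:up}
Fix $r\geq3$ and $\kappa>0$. Assume \ref{C:heavy}, with $K\geq2m$ if $r\leq4$ and $K=m^2$ if $r\geq5$. For all $M\in[0,1]^{m\times m}$ and $\sigma\in\Sigma_\kappa$,
$$\E\|\widehat M_\lambda-M\|_F^2\leq\inf_{M^0\in\N_r}\|M^0-M\|_F^2+C\sigma^2m^{e_r}\log^Cm,$$
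and $\Risk(M,\sigma)$ is at most twice the right-hand side. For $r\leq4$, the remainder is $C\sigma^2m\log^6m$.
\end{thm}

The oracle $M^0$ is subject to no condition on its non-negative rank or its singular values. The second example above with $K=m^2$ satisfies the bound for all $r$ simultaneously.

\citet{AG} take $K\leq m$ and $\sigma=1$. Adaptation up to rank four also holds in their setting.

\begin{coro}\label{c:up}
Assume \ref{C:heavy} with $K=m$, and let $m^{-1/2}\leq\sigma\leq\sqrt m$. For every $M\in\N_4$,
$$\E\|\widehat M_\lambda-M\|_F^2\leq\Risk(M,\sigma)\leq C\sigma^2m\log^6m .$$
\end{coro}

\section{Lower bounds}\label{s:low}

With light tails, the conclusion of Theorem~\ref{t:up} fails at the first rank where the two notions of rank differ.

\begin{thm}\label{t:light}
Under \ref{C:gen}(b) and \ref{C:light}, there is a constant $\kappa$ such that, for some $M\in\N_3$ and $\sigma\in\Sigma_\kappa$,
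$$\Risk(M,\sigma)\geq c\,\sigma^2\frac{m^{3/2}}{\sqrt{\log m}}.$$
\end{thm}

From rank six on, no choice of tails restores adaptation. For an integer $p\geq1$, let
$$q=\lceil p/4\rceil,\qquad r_p=\binom{p+1+2q}{2q}.$$
The first values are $r_1=6$, $r_2=10$ and $r_3=15$.

\begin{thm}\label{t:all}
Fix $p\geq1$. Under \ref{C:gen}, there is a constant $\kappa$ such that, for some $M\in\N_{r_p}$ and $\sigma\in\Sigma_\kappa$,
$$\Risk(M,\sigma)\geq c\,\sigma^2\frac{m^{2-2/(p+2)}}{\log^6m}
\quad\text{and}\quad
\E\|\widehat M_\lambda-M\|_F^2\geq c\,\sigma^2\frac{m^{2-4/(p+2)}}{\log^{12}m}.$$
\end{thm}

In both theorems the matrix $M$ does not depend on the prior. The second inequality shows that the averaged estimator also fails to adapt, from rank $15$ on. As the rank grows, its exponent tends to $2$, which is the exponent of the raw observation $Y$. At rank six, Theorems~\ref{t:up} and~\ref{t:all} match.

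\begin{coro}
Assume \ref{C:gen} and \ref{C:heavy} with $K=m^2$. For every large enough $\kappa$,
$$\frac{c\,m^{4/3}}{\log^6m}\leq\sup_{M\in\N_6}\ \sup_{\sigma\in\Sigma_\kappa}\frac{\Risk(M,\sigma)}{\sigma^2}\leq Cm^{4/3}\log^Cm .$$
\end{coro}

\begin{rmk}\label{r:bayes}
The lower bounds are not caused by tempering. The bounds stated for $\Risk$ in Theorems~\ref{t:light} and~\ref{t:all} also hold for the risk $\E\|\widehat M_{1/(2\sigma^2)}-M\|_F^2$ of the usual posterior mean, possibly at another $\sigma\in\Sigma_\kappa$.
\end{rmk}

\section{Sparse non-negative factorizations}\label{s:sparse}

For a non-negative matrix $M$, let
$$s(M)=\min\{\|U\|_0+\|V\|_0:\ U,V\geq0,\ UV^\top=M\},$$
with no restriction on the number of columns.

\begin{thm}\label{t:sparse}
We have $s(M)\leq Cm\log^5m$ for all $M\in\N_4$, and $s(M)\leq Cm^{e_r}\log^Cm$ for all $M\in\N_r$, $r\geq5$. For each $p\geq1$, some $M\in\N_{r_p}$ satisfies $s(M)\geq c\,m^{2-2/(p+2)}/\log^6m$.
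\end{thm}

The rows and columns of a non-negative matrix of rank $r$ can be seen as points in $\R^{r-1}$ and half-spaces containing them. A block has small non-negative rank when a polytope with few vertices fits between its points and its half-spaces; see \citet{KSZ} for the use of this fact in bounding non-negative ranks. Our upper bounds combine it with tools from half-space range searching: random sampling \citep{Cla}, shallow cuttings \citep{Mat} and overlays of lower envelopes \citep{KRS}.

The exponent $4/3$ is known in that field. \citet{Eri} obtained it for half-space emptiness in dimension five, for a class of partitioning algorithms, by squaring the point--line incidence form. We use the same squaring, with a random configuration as in \citet{Cha}. A different argument is needed here, since the terms of a factorization may overlap and need not come from any geometric partition. Our Fourier estimate is related to the discrepancy bound of \citet{HHL}, and our sampling step is a multiscale use of Maurey's empirical method, as in \citet{HR}.

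Several questions remain open. At rank five we only know that the exponent lies in $[1,4/3]$. Our lower bounds hold at some noise level in $\Sigma_\kappa$, which the proof does not locate. Finally, we do not know whether a sampling algorithm can find the sparse factorizations in polynomial time.

\section{Proofs}\label{s:proofs}

The upper bounds are proved in Sections~\ref{p:pac}--\ref{p:high} and the lower bounds in Sections~\ref{p:mass}--\ref{p:end}. We repeatedly use two standard facts.
\begin{itemize}
\item A finite family of vectors of rank $d$ contains a \emph{spanner}: $d$ vectors of which every member is a linear combination with coefficients in $[-1,1]$. (Maximize the volume and use Cramer's rule.)
\item If $X$ is binomial, then $\mathbb P(X\geq2\E X+u)\leq e^{-u}$. We call this Chernoff's bound.
\end{itemize}

\subsection{A PAC-Bayesian bound for sparse factors}\label{p:pac}

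Let $\mathcal K$ be the Kullback--Leibler divergence. The bound of \citet{DT}, in the form of \citet[Theorem 2]{AG}, states that for $\lambda=1/(4\sigma^2)$,
\begin{equation}\label{dt}
\E\|\widehat M_\lambda-M\|_F^2\leq\mathcal B:=\inf_\rho\left\{\int\|UV^\top-M\|_F^2\dd\rho+4\sigma^2\mathcal K(\rho,\pi)\right\}.
\end{equation}
We also recall the classical bound for draws \citep{Zha}. Write $t=\sigma^{-2}$, $\lambda=\alpha t/2$, $G=\mathcal E/\sigma$, $\Theta=UV^\top-M$, and
$$Z_t=\int\exp\Big(\alpha\sqrt t\,\langle G,\Theta\rangle_F-\frac{\alpha t}2\|\Theta\|_F^2\Big)\dd\pi,\qquad F(t)=-\E\log Z_t .$$
The integrand divided by $Z_t$ is the density of $\widehat\rho_\lambda$ with respect to $\pi$. By Jensen's inequality, for every $\rho$,
\begin{equation}\label{free}
F(t)\leq\frac{\alpha t}2\int\|\Theta\|_F^2\dd\rho+\mathcal K(\rho,\pi).
\end{equation}
For $\alpha=1/2$ we have $\E\big[Z_t\int e^{t\|\Theta\|_F^2/8}\dd\widehat\rho_\lambda\big]=1$. Jensen's inequality then gives $t\Risk/8\leq F(t)$, hence
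\begin{equation}\label{draw}
\Risk(M,\sigma)\leq2\mathcal B .
\end{equation}

\begin{lemma}\label{l:sparse}
Assume \ref{C:heavy} and $\sigma\in\Sigma_\kappa$. Let $U^0,V^0$ be non-negative $m\times K$ matrices with $\|U^0V^{0\top}\|_\infty\leq2$, and let $s=\|U^0\|_0+\|V^0\|_0$. Then
$$\mathcal B\leq\|U^0V^{0\top}-M\|_F^2+C\sigma^2(s+m)\log m .$$
\end{lemma}

\begin{proof}
After rescaling pairs of columns, the entries of $U^0$ and $V^0$ are at most $2$. Let $\varepsilon=m^{-2\kappa-5}$, and let $A$ be the event that all entries of $U-U^0$ and $V-V^0$ lie in $[0,\varepsilon]$. On $A$ we have $\|UV^\top-U^0V^{0\top}\|_\infty\leq5K\varepsilon$, so
$$\|UV^\top-M\|_F^2\leq\|U^0V^{0\top}-M\|_F^2+\sigma^2 .$$
Put $\varepsilon_1=\varepsilon/m^2\leq\beta$. Require that $\gamma_\ell\leq\varepsilon_1$ for all $\ell$, and that $\gamma_\ell\geq\varepsilon_1/2$ for the at most $s$ indices $\ell$ at which $U^0$ or $V^0$ has a non-zero column. This has probability at least
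$$(c_1\varepsilon_1)^{\beta K}(1-2^{-\beta})^s\geq m^{-C(m+s)} .$$
Fix such a $\gamma$. Each entry exceeds $\varepsilon$ with probability at most $S_f/m^4$, and there are at most $2m^3$ entries. Hence all entries whose target is zero are at most $\varepsilon$ with probability at least $1/2$. Each of the other $s$ entries falls in its target interval with probability at least $(\varepsilon/\varepsilon_1)c_1(1+6/\varepsilon_1)^{-\zeta}\geq m^{-C}$. By independence, $\pi(A)\geq m^{-C(m+s)}$. Take $\rho=\pi(\cdot\mid A)$.
\end{proof}

\subsection{Sparse factorizations in rank four}\label{p:four}

We begin with a normal form for a non-zero, non-negative matrix of rank at most $r$. Positive rescalings of rows and columns do not affect the supports of the factors. A zero column may be replaced by a copy of another column, the corresponding row of $V$ being set to zero afterwards. So we may assume that all columns sum to one. The row space then contains the constant vectors, and $M_{i,j}=\langle a_i,b_j\rangle-z_i$ with $a_i,b_j\in\R^{r-1}$.

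Choose coordinates in which every non-zero $a_i$ has a non-zero first coordinate, and rescale the rows to make it $\pm1$. The rows with $a_i=0$ form a non-negative block of rank at most one. Each of the two other groups of rows has the form
\begin{equation}\label{nf}
M_{i,j}=g_j(x_i)-z_i\geq0,\qquad x_i\in\R^{r-2},\quad g_j\text{ affine}.
\end{equation}

The set of products $UV^\top$ with $U,V\geq0$ supported in prescribed sets is closed, because the entries of the factors can be taken at most $\|UV^\top\|_\infty^{1/2}$. In bounding the size and sparsity of a factorization of \eqref{nf}, we may therefore lower the $z_i$ slightly and put the $g_j$ and $x_i$ in general position.

\begin{lemma}\label{l:four}
Let $M$ be a non-negative $n\times m$ matrix of rank at most $4$, with $n\leq m$. Then $M=UV^\top$, where $U,V\geq0$ have at most $n+m/2$ columns, every row of $U$ has at most $C\log m$ non-zero entries, and $\|V\|_0\leq Cm\log^5m$.
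\end{lemma}

\begin{proof}
Consider one group of the form \eqref{nf}, with all $x_i$ inside a large triangle of $\R^2$. We may assume that no four graphs of the $g_j$ meet, and that no $x_i$ lies on any of the finitely many edges that can occur below.

\emph{Nested samples.} For $(x,z)\in\R^3$, let $X(x,z)=\{j:g_j(x)<z\}$. There are at most $Cm^3$ such sets, and $[m]$ is one of them. Let $L=5\log m$, and let $a_*$ be the largest integer with $2^{a_*}\leq c_*m/L^4$, for a small constant $c_*$. Draw independent uniform variables $\omega_j\in[0,1]$, and put $R_a=\{j:\omega_j\leq2^aL/m\}$ for $0\leq a\leq a_*$. By a union bound and Chernoff's bound, there is an outcome such that, for all these sets $X$ and all $a$,
\begin{equation}\label{net}
X\cap R_a=\emptyset\ \Longrightarrow\ |X|<m2^{-a},\qquad |X\cap R_a|\leq2^{a+1}L\frac{|X|}m+L .
\end{equation}
In particular $1\leq|R_a|\leq3\cdot2^aL$.

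\emph{Triangulations.} Let $\varphi_a=\min_{j\in R_a}g_j$. The faces $\{g_j=\varphi_a\}$, $j\in R_a$, divide the large triangle into convex polygons, with at most $C2^aL$ sides in total by Euler's formula. Triangulate each face by repeatedly cutting off every other vertex. The edges obtained in a face are the sides of $O(L)$ nested convex polygons, so any line meets $O(L)$ of them. Call the resulting triangulation $\mathcal T_a$. It has at most $C2^aL$ edges.

Let $a<b$, and let $[v,v']$ be an edge of $\mathcal T_a$. Suppose that it meets the face of $j\in R_b$ at level $b$. At a common point, $g_j=\varphi_b\leq\varphi_a$. As $\varphi_a$ is affine on the edge, $g_j\leq\varphi_a$ at $v$ or at $v'$. The set $X(v,\varphi_a(v))$ avoids $R_a$, so by \eqref{net} it contains at most $3\cdot2^{b-a}L$ elements of $R_b$. The same holds at $v'$, and at most six indices give equality at $v$ or $v'$. Thus the edge meets at most $C2^{b-a}L$ faces at level $b$, hence at most $C2^{b-a}L^2$ edges of $\mathcal T_b$. In total, at most $C2^bL^3$ pairs of edges from $\mathcal T_a$ and $\mathcal T_b$ intersect.

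Define the \emph{history} of row $i$ up to level $a$ as the sequence $(\Delta_0,\dots,\Delta_a)$ of triangles of $\mathcal T_0,\dots,\mathcal T_a$ containing $x_i$. To count histories, translate each triangulation by a small generic vector. This changes no history, creates no new intersecting pair, and makes all crossings simple. The overlay of $\mathcal T_0,\dots,\mathcal T_a$ is then a plane graph with at most $C2^aL^4$ edges, and points in the same face have the same history. So there are at most $C2^aL^4$ histories up to level $a$.

\emph{The factorization.} For $\Delta\in\mathcal T_a$, let $X(\Delta)$ be the union of the sets $X(v,\varphi_a(v))$ over its three vertices. Then $|X(\Delta)|\leq3m2^{-a}$. To each history $(\Delta_0,\dots,\Delta_a)$, attach the block formed by the rows with this history and the columns in
$$\Big(\bigcap_{b<a}X(\Delta_b)\Big)\setminus X(\Delta_a),$$
where an empty intersection means $[m]$. These blocks are disjoint, and a block of level $a$ has at most $6m2^{-a}$ columns. Let $w_v(x)$ be the barycentric coordinates in $\Delta_a$. On the block,
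$$M_{i,j}=\sum_vw_v(x_i)\big(g_j(v)-\varphi_a(v)\big)+\big(\varphi_a(x_i)-z_i\big),$$
a sum of four non-negative terms of rank at most one.

Over all levels there are at most $C2^{a_*}L^4\leq m/5$ terms, if $c_*$ is small. Each level puts at most four non-zero entries in a row of $U$ and at most $CmL^4$ in $V$. In each row, at most $3m2^{-a_*}\leq CL^4$ entries belong to no block, and we represent them by one more term supported on that row. Adding up the three groups of rows proves the lemma.
\end{proof}

\subsection{Higher ranks and proof of the upper bounds}\label{p:high}

We use the shallow cutting lemma of \citet{Mat} at level zero. \emph{Given $n$ non-vertical hyperplanes in general position in $\R^d$ and $1\leq t\leq n$, the region below all of them can be covered by $C_dt^{\lfloor d/2\rfloor}$ simplices, possibly unbounded, such that the interior of each meets at most $n/t$ of the hyperplanes.}

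\begin{proof}[Proof of the upper bounds in Theorem~\ref{t:sparse}]
Lemma~\ref{l:four} covers $r\leq4$. Let $r\geq5$ and $k=\lfloor(r-1)/2\rfloor\geq2$, so that $e_r=2k/(k+1)\geq4/3$. Let $S(n_1,n_2)$ be the maximum of $s(M)$ over non-negative matrices of rank at most $r$ with at most $n_1$ rows and $n_2$ columns.

Apply the cutting lemma to the graphs of the $g_j$ in \eqref{nf}. Intersect the simplices with a large cube, and assign each point $(x_i,z_i)$ to one cell containing it. Consider a cell that receives a point. If the graph of $g_j$ misses its interior, then $g_j(x)-z\geq0$ at all of its $O(1)$ vertices. Writing the points as convex combinations of these vertices expresses the corresponding block as a sum of $O(1)$ non-negative rank-one terms. For the remaining columns, split the rows of each cell into groups of size at most $n_1/t^k$. Provided that $t^k\leq n_1$, this gives $O(t^k)$ groups in total, so
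$$S(n_1,n_2)\leq C\big[n_1+t^kn_2+t^kS(n_1/t^k,n_2/t)\big].$$
Take $n_1=n_2=n$ and $t=n^{1/(3k)}$, and apply the inequality a second time after transposition:
$$S(n,n)\leq C\big[n^{4/3}+t^{2k}S(n',n')\big],\qquad n'=n/t^{k+1}\in[n^{1/2},n^{2/3}].$$
Since $t^{2k}(n')^{e_r}=n^{e_r}$, the ratio $S(n,n)/n^{e_r}$ is at most $C[1+S(n',n')/(n')^{e_r}]$. The size becomes bounded after $O(\log\log n)$ steps, so $S(n,n)\leq Cn^{e_r}\log^Cn$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:up}]
Let $M^0\in\N_r$. If $r\leq4$, Lemma~\ref{l:four} factorizes it with at most $2m$ columns. If $r\geq5$, a sparsest factorization needs at most $s(M^0)/2\leq m^2$ columns. Add zero columns to reach $K$, and combine Lemma~\ref{l:sparse} with \eqref{dt} and \eqref{draw}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:up}]
Let $J$ index a spanner of the columns of $M$. Then $|J|\leq4$, and $\|a\|_\infty\leq\sum_{j\in J}|a_j|$ for all $a$ in the row space. Divide each non-zero row by the sum of its coordinates in $J$, which is at most $4$. In these coordinates, the normalized rows lie in a standard simplex of dimension at most three.

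By \citet{BI}, a compact convex set of bounded diameter in $\R^3$ contains $n$ points whose convex hull is within Hausdorff distance $C/n$ of it. Apply this with $n=\lfloor m/2\rfloor$ to the convex hull of the normalized rows. By Carath\'eodory's theorem, $\|M-\Lambda M'\|_\infty\leq C/m$, where $M'$ is a non-negative $n\times m$ matrix of rank at most $4$, and $\Lambda\geq0$ has at most four non-zero entries per row.

Lemma~\ref{l:four} gives $M'=U'V^{0\top}$ with at most $m$ columns. With $U^0=\Lambda U'$, we have $\|U^0\|_0+\|V^0\|_0\leq Cm\log^5m$ and $\|U^0V^{0\top}-M\|_F^2\leq C\leq C\sigma^2m$. Apply Lemma~\ref{l:sparse} and \eqref{draw}.
\end{proof}

\subsection{From prior mass to risk}\label{p:mass}

Lower bounds on posterior rates are often deduced from small prior mass \citep{Cas}. Here we integrate over the noise level, using an identity which for $\alpha=1$ is that of \citet{Ver}.

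\begin{lemma}\label{l:mass}
Assume \ref{C:gen}(b). Let $M\in[0,1]^{m\times m}$, $m\log m\leq s\leq m^2$ and $m^{-C}\leq\varepsilon\leq1$, and suppose that
$$\pi(\|UV^\top-M\|_F\leq\varepsilon)\leq m^{-s}.$$
Then, for a constant $\kappa$ and some $\sigma\in\Sigma_\kappa$,
$$\Risk(M,\sigma)\geq c\sigma^2s\qquad\text{and}\qquad\E\|\widehat M_\lambda-M\|_F^2\geq c\sigma^2s^2/m^2 .$$
Moreover, $\E\|\widehat M_{1/(2\sigma^2)}-M\|_F^2\geq c\sigma^2s$ for some $\sigma\in\Sigma_\kappa$.
\end{lemma}

\begin{proof}
We use the notation of Section~\ref{p:pac}, with $\alpha\in\{1/2,1\}$. Put
$$B(t)=\E\|\widehat M_\lambda-M\|_F^2,\qquad D(t)=\E\int\|UV^\top-\widehat M_\lambda\|_F^2\dd\widehat\rho_\lambda .$$
By Jensen's inequality,
$$\lambda\int\|Y-UV^\top\|_F^2\dd\widehat\rho_\lambda\leq-\log\int e^{-\lambda\|Y-UV^\top\|_F^2}\dd\pi .$$
The right-hand side grows at most quadratically in $G$, locally uniformly in $t$. This justifies Gaussian integration by parts and differentiation under the expectation, which give
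\begin{equation}\label{stein}
\E\langle G,\widehat M_\lambda-M\rangle_F=\alpha\sqrt t\,D(t),\qquad F'(t)=\frac\alpha2\big[B(t)+(1-\alpha)D(t)\big].
\end{equation}

At $t_0=1/m$, apply \eqref{free} to $\pi$ conditioned on $\|UV^\top\|_F\leq m$. This gives $F(t_0)\leq2m+c_0m\log m$.

At $t_1=m^3/\varepsilon^2$, split the integral $Z_{t_1}$ according to whether $\|\Theta\|_F\leq\varepsilon$. The first part has expectation at most $m^{-s}$. The second is at most $\exp(\|G\|_F^2-m^3/8)$, since $\sqrt t\langle G,\Theta\rangle_F\leq\|G\|_F^2+t\|\Theta\|_F^2/4$. Hence
$$\E Z_{t_1}^{1/4}\leq m^{-s/4}+2^{m^2/2}e^{-m^3/32}\leq2m^{-s/4},$$
and $F(t_1)\geq s\log m-4\log2$ by Jensen's inequality.

As $\log(t_1/t_0)\leq C\log m$, there is $t\in[t_0,t_1]$ with $tF'(t)\geq cs$. For $\alpha=1$ this gives $tB\geq cs$. For $\alpha=1/2$ it gives $t\Risk=t(B+D)\geq cs$. In that case the first identity in \eqref{stein} and the Cauchy--Schwarz inequality yield $tD\leq2m\sqrt{tB}$, so $tB\geq cs^2/m^2$.
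\end{proof}

\subsection{Light tails in rank three}

The first lemma is a robust form of the counting argument of \citet{Rot} and \citet{FRT}.

\begin{lemma}\label{l:count}
There are $k\asymp\sqrt{m/\log m}$ and $M\in\N_3$ such that $\|UV^\top-M\|_\infty>m^{-4}$ for all non-negative $U,V$ with at most $k$ columns.
\end{lemma}

\begin{proof}
Let $H_{i,j}=((i-j)^2-1)/m^2$. For $I\subset[m]$, define $M^I\in\N_3$ by $M^I_{i,j}=H_{i,j}\mathbf 1_{i\in I}\mathbf 1_{j\notin I}$. Let $k=\lfloor c\sqrt{m/\log m}\rfloor$, and suppose that every $M^I$ is within $m^{-4}$ of some $UV^\top$ with $k$ columns.

Rescale so that the entries of the factors are at most $2$, and round those of $V$ down to multiples of $m^{-5}$. The error is now at most $3m^{-4}$. Let $J$ index a spanner of the vectors $(1,j,j^2,V_{j,\cdot})$, $j\notin I$, so that $|J|\leq k+3$. We claim that
$$I=\big\{i:\ \exists u\in\R_+^k,\ \forall j\in J,\ |H_{i,j}-\langle u,V_{j,\cdot}\rangle|\leq3m^{-4}\big\}.$$
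If $i\in I$, take $u=U_{i,\cdot}$. Conversely, the expression inside the absolute value is linear in $(1,j,j^2,V_{j,\cdot})$. The inequalities on $J$ therefore imply $H_{i,j}\geq-3(k+3)m^{-4}>-m^{-2}$ for all $j\notin I$. Since $H_{i,i}=-m^{-2}$, this forces $i\in I$.

Thus $I$ is determined by $J$ and the rows $V_{j,\cdot}$, $j\in J$. It follows that $2^m\leq m^{6(k+1)(k+3)}$, which is false for small $c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:light}]
Take $M$ and $k$ from Lemma~\ref{l:count}. Put $b=m^{3/a}$ and $\gamma_*=m^{-4}/b$. By \ref{C:light}, we can choose $\delta=m^{-C}\leq m^{-3}$ such that an entry with scale $\gamma_\ell>\gamma_*$ falls in any given interval of length $2m\delta$ with probability at most $1/m$. Let $A=\{\|UV^\top-M\|_F\leq\delta^2\}$.

Outside an event of probability at most $2mKc_2e^{-m^3}\leq e^{-m^2}$, every entry is at most $b$ times its scale. The columns with $\gamma_\ell\leq\gamma_*$ then contribute at most $m^{-6}$ to each entry of $UV^\top$. By Lemma~\ref{l:count}, $A$ then requires at least $k$ scales above $\gamma_*$. It remains to bound $\pi(A\mid\gamma)$ for such $\gamma$, and we may assume that $\gamma_1,\dots,\gamma_k>\gamma_*$.

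Call $\ell\leq k$ \emph{degenerate} if $V_{\cdot,\ell}$ is within Euclidean distance $\delta$ of the span of the preceding columns. Condition on those columns, take a spanner of the rows of the matrix that they form, and condition on the corresponding coordinates of $V_{\cdot,\ell}$. Degeneracy confines each of the remaining coordinates, of which there are at least $m/2$, to an interval of length $2(k+1)\delta$. So it has conditional probability at most $m^{-m/2}$. The probability that at least $k/2$ indices are degenerate is therefore at most $2^km^{-mk/4}$.

Now fix $V$ with at least $k/2$ non-degenerate indices. For each such $\ell$ there is a unit vector $w$, orthogonal to the preceding columns, with $\langle w,V_{\cdot,\ell}\rangle>\delta$. On $A$, for every $i$,
$$\Big|\sum_{\ell'\geq\ell}U_{i,\ell'}\langle w,V_{\cdot,\ell'}\rangle-\langle w,M_{i,\cdot}\rangle\Big|\leq\delta^2 .$$
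This confines $U_{i,\ell}$ to an interval of length $2\delta$ determined by the later columns of $U$. Revealing the columns in decreasing order gives $\pi(A\mid\gamma,V)\leq m^{-mk/2}$. Altogether,
$$\pi(A)\leq e^{-m^2}+2^km^{-mk/4}+m^{-mk/2}\leq m^{-mk/5},$$
and Lemma~\ref{l:mass} applies with $s=mk/5$.
\end{proof}

\subsection{Matrices without sparse factorizations}

We construct a signed test matrix that correlates with $M$ but is nearly balanced on every block. This is done by Fourier analysis on large index sets, followed by sampling $m$ rows and $m$ columns.

Let $\mathcal X,\mathcal Y$ be finite sets and let $W:\mathcal X\times\mathcal Y\to[-1,1]$. Call a pair of probability measures $(\mu,\nu)$ on these sets \emph{$(\eta,\tau)$-balanced} if
$$\int_{I\times J}(W-\eta|W|)\dd\mu\dd\nu\leq\tau\big(\mu(I)+\nu(J)\big)\qquad\text{for all }I\subset\mathcal X,\ J\subset\mathcal Y .$$

\begin{lemma}\label{l:sample}
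Fix $\eta\in(0,1/20)$. Suppose that $|\mathcal X|,|\mathcal Y|\leq m^3$ and that $(\mu,\nu)$ is $(\eta,\tau)$-balanced with $\tau\geq1/m$. Let $\nu_m$ be the empirical measure of $m$ independent draws from $\nu$. With probability at least $1-1/m$, the pair $(\mu,\nu_m)$ is $(20\eta,C_\eta\tau\log^3m)$-balanced.
\end{lemma}

\begin{proof}
Constants in this proof may depend on $\eta$. Let $\theta$ range over the powers of two in $[1/m,1]$, and put $n_\theta=\lceil20\log m/(\eta^2\theta)\rceil$. For $\xi\in\mathcal X^{n_\theta}$, let $w_\xi(y)$ and $a_\xi(y)$ be the averages of $W(\cdot,y)$ and $|W(\cdot,y)|$ over $\xi$. Define
$$J_{\theta,\xi}=\{y:\ a_\xi(y)\geq\theta/2,\ w_\xi(y)\geq10\eta\,a_\xi(y)\}.$$
There are at most $m^{3n_\theta}$ such sets for each $\theta$. By Chernoff's bound, with probability at least $1-1/m$, they all satisfy
\begin{equation}\label{cont}
\nu_m(J_{\theta,\xi})\leq2\nu(J_{\theta,\xi})+\frac{C\log^2m}{\theta m}.
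\end{equation}

Assume this, and fix $I$ with $\mu(I)>0$. Let $w(y)$ and $a(y)$ be the means of $W(\cdot,y)$ and $|W(\cdot,y)|$ under $\mu(\cdot\mid I)$. Both variances are at most $a(y)$. If $\xi$ is an i.i.d.\ sample from $\mu(\cdot\mid I)$, Bernstein's inequality shows that each of the bounds
$$|w_\xi(y)-w(y)|\leq\eta\,(a(y)\vee\theta),\qquad|a_\xi(y)-a(y)|\leq\eta\,(a(y)\vee\theta)$$
fails with probability at most $2e^{-n_\theta\eta^2\theta/4}\leq2m^{-5}$. So for each $\theta$ there is a $\xi$ for which they hold for all $y$. Write $J_\theta$ for the corresponding set. It has two properties.
\begin{enumerate}
\item[(i)] If $a(y)\geq\theta$ and $w(y)\geq20\eta\,a(y)$, then $y\in J_\theta$.
\item[(ii)] If $y\in J_\theta$, then $a(y)\vee\theta\leq2a_\xi(y)$, hence $w(y)-\eta a(y)\geq6\eta\,a_\xi(y)\geq3\eta\theta$.
\end{enumerate}
By (ii) and the balance of $(\mu,\nu)$, we have $3\eta\theta\mu(I)\nu(J_\theta)\leq\tau(\mu(I)+\nu(J_\theta))$. Thus $\nu(J_\theta)\leq\tau/(2\eta\theta)$ whenever $\eta\theta\mu(I)\geq\tau$.

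For any $J$, the quantity to be bounded is $\int_J\mu(I)(w-20\eta a)\dd\nu_m$. The points with $\mu(I)a(y)\leq2\tau/\eta$ contribute at most $2\tau\nu_m(J)/\eta$. Any other point with a positive integrand has $a(y)\in[\theta,2\theta)$ for some $\theta$ with $\eta\theta\mu(I)\geq\tau$, and lies in $J_\theta$ by (i). By \eqref{cont}, the points with a given $\theta$ contribute at most
$$2\theta\mu(I)\Big(\frac\tau{\eta\theta}+\frac{C\log^2m}{\theta m}\Big)\leq C\tau\mu(I)\log^2m .$$
Summing over the $O(\log m)$ values of $\theta$ completes the proof.
\end{proof}

\begin{lemma}\label{l:hard}
Fix $p\geq1$. There are $M\in\N_{r_p}$, $\Omega\subset[m]^2$, $b\in[m^{-C},1]$ and a constant $\eta\in(0,1)$ with the following properties. First, $M\leq b$ on $\Omega$. Second, if $U,V\geq0$ and $\|UV^\top-M\|_\infty\leq\eta b$, then
$$\sum_iT_i+\sum_jT_j'\geq c\,\frac{m^{2-2/(p+2)}}{\log^6m},$$
where, with $\max\emptyset=0$,
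$$T_i=\frac1{2b}\sum_\ell\max_{j:(i,j)\in\Omega}U_{i,\ell}V_{j,\ell},\qquad T'_j=\frac1{2b}\sum_\ell\max_{i:(i,j)\in\Omega}U_{i,\ell}V_{j,\ell}.$$
\end{lemma}

\begin{proof}
\emph{The kernel.} Let $Q=\lceil m^{2/(p+2)}\rceil$ and
$$\mathcal X=[Q]^p\times[Q^2],\qquad\mathcal Y=[Q]^p\times[(p+2)Q^2],$$
with uniform measures $\mu$ and $\nu$. Both sets have size of order $m^2$. For $x=(x',x_0)$ and $y=(y',y_0)$, put
$$t(x,y)=y_0-x_0-\langle x',y'\rangle .$$
Fix a smooth non-zero function $\psi$, supported in $(0,1)$, with $0\leq\psi\leq4^{-q}$. Define
$$w(t)=\sum_{i=0}^{2q}(-1)^i\binom{2q}i\psi(t/Q-i),\qquad W(x,y)=w(t(x,y)).$$
Then $|w|\leq1$, and $w$ is supported in $(0,(2q+1)Q)$. Since $w$ is a finite difference of order $2q$ and step $Q$,
\begin{equation}\label{moment}
\sum_{t\in\mathbb Z}w(t)\,t^{2q}=(2q)!\,Q^{2q}\sum_{t\in\mathbb Z}\psi(t/Q)\geq cQ^{2q+1}.
\end{equation}

\emph{Its operator norm.} Let $0<|\theta|\leq1/2$ and $z=\max\{Q|\theta|,1/(Q|\theta|)\}$. The Fourier series of $w$ at $\theta$ is that of $\psi(\cdot/Q)$ multiplied by $(1-e^{2\pi\mathrm iQ\theta})^{2q}$. By summation by parts, the series of $\psi(\cdot/Q)$ is at most $CQ(1+Q|\theta|)^{-2q}$ in modulus. Hence $|\widehat w(\theta)|\leq CQz^{-2q}$.

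Let $E_\theta=(e^{2\pi\mathrm i\theta uv})_{u,v\in[Q]}$. The large sieve inequality \citep{MV} states that a matrix $(e^{2\pi\mathrm i\theta_uv})_{u,\,v\in[Q]}$ whose frequencies $\theta_u$ are $\delta$-separated modulo one has squared operator norm at most $Q+1/\delta$. Split the rows of $E_\theta$ into at most $1+2Q|\theta|$ runs of length at most $1/|\theta|$. This gives
$$\|E_\theta\|_{\rm op}^2\leq(1+2Q|\theta|)(Q+1/|\theta|)\leq6Qz .$$

If $x_0$ and $y_0$ are allowed to range over $\mathbb Z$, the Fourier transform in these variables turns $W$ into multiplication by the matrix $\widehat w(\theta)E_\theta^{\otimes p}$. As $2q\geq p/2$, we get $\|W\|_{\rm op}\leq CQ^{1+p/2}\leq Cm$. Therefore
$$\Big|\int_{I\times J}W\dd\mu\dd\nu\Big|\leq\frac Cm\sqrt{\mu(I)\nu(J)},$$
and $(\mu,\nu)$ is $(\eta',C/m)$-balanced for every $\eta'\geq0$.

\emph{Sampling.} Draw $x_1,\dots,x_m$ from $\mu$ and $y_1,\dots,y_m$ from $\nu$, independently. Put $W_{i,j}=W(x_i,y_j)$, $\Omega=\{(i,j):W_{i,j}\neq0\}$, and
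$$M_{i,j}=\Big(\frac{t(x_i,y_j)}{(p+2)Q^2}\Big)^{2q},\qquad b=\Big(\frac{2q+1}{(p+2)Q}\Big)^{2q}.$$
Each column of $M$ is a polynomial of degree $2q$ in the $p+1$ coordinates of $x_i$. So $M\in\N_{r_p}$, and $M\leq b$ on $\Omega$.

Consider an integer in the support of $w$. Given $x$, the variable $t(x,y)$ takes this value with probability exactly $1/((p+2)Q^2)$. Given $y$, it does so with probability at most $1/Q^2$. Hence $\E|\Omega|\leq Cm^2/Q$. By \eqref{moment}, the sum $\sum W_{i,j}M_{i,j}$ has mean at least $cbm^2/Q$. Terms with no common index are independent, so its variance is at most $Cb^2(m^2/Q+m^3/Q^2)$. By the Markov and Chebyshev inequalities, with probability at least $1/2$,
\begin{equation}\label{corr}
|\Omega|\leq C_3m^2/Q,\qquad\sum_{i,j}W_{i,j}M_{i,j}\geq c_3bm^2/Q,
\end{equation}
for constants $c_3\leq C_3$. Set $\eta=c_3/(6C_3)$. Apply Lemma~\ref{l:sample} to $\nu$ with parameter $\eta/400$, and then to $\mu$, with the roles exchanged and parameter $\eta/20$. We obtain an outcome satisfying \eqref{corr} and
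\begin{equation}\label{rect}
\sum_{(i,j)\in I\times J}(W_{i,j}-\eta|W_{i,j}|)\leq D(|I|+|J|)\quad\text{for all }I,J\subset[m],\qquad D=C\log^6m .
\end{equation}
Repeated sample points cause no difficulty: the balance inequality is affine in each indicator function, so it extends to functions with values in $[0,1]$.

\emph{Testing a factorization.} Let $\widetilde W=W-\eta|W|$, as an $m\times m$ matrix. For $u,v\in\R_+^m$,
$$u_iv_j=\int_0^\infty\!\!\int_0^\infty\mathbf 1_{u_i>\xi}\,\mathbf 1_{v_j>\xi'}\dd\xi\dd\xi'.$$
Apply \eqref{rect} to each block $\{u>\xi\}\times\{v>\xi'\}$, after deleting its rows and columns that contain no element of $\Omega$. Row $i$ is kept exactly when $\xi<u_i$ and $\xi'<\max_{j:(i,j)\in\Omega}v_j$, and similarly for columns. Integration gives
$$\langle\widetilde W,uv^\top\rangle_F\leq D\Big(\sum_i\max_{j:(i,j)\in\Omega}u_iv_j+\sum_j\max_{i:(i,j)\in\Omega}u_iv_j\Big).$$
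Sum this over the columns of $U$ and $V$, and use \eqref{corr}:
$$2bD\Big(\sum_iT_i+\sum_jT'_j\Big)\geq\langle\widetilde W,UV^\top\rangle_F\geq\langle W,M\rangle_F-3\eta b|\Omega|\geq\frac{c_3bm^2}{2Q}.\qedhere$$
\end{proof}

\subsection{Conclusion}\label{p:end}

In Lemma~\ref{l:hard}, every product $U_{i,\ell}V_{j,\ell}$ with $(i,j)\in\Omega$ is at most $2b$. Hence $T_i\leq\|U_{i,\cdot}\|_0$ and $T'_j\leq\|V_{j,\cdot}\|_0$, which proves the lower bound in Theorem~\ref{t:sparse}. To bound the prior mass, we show that fitting row $i$ imposes about $T_i$ independent constraints on $U_{i,\cdot}$.

\begin{proof}[Proof of Theorem~\ref{t:all}]
Take $M,\Omega,b$ from Lemma~\ref{l:hard}, and put $\varepsilon=bm^{-9}$. Condition on the latent variable of \ref{C:gen} and on $V$. Let $A_{i,n}$ be the event that row $i$ of $UV^\top-M$ has all its entries in $[-\varepsilon,\varepsilon]$ and that $\lfloor T_i\rfloor=n$. We claim that
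\begin{equation}\label{row}
A_{i,n}\text{ has conditional probability at most }m^{-n},\text{ and is empty if }n>m .
\end{equation}

Let $n\geq1$ and $N=\{j:(i,j)\in\Omega\}$. On $A_{i,n}$, the $K\times N$ matrix $P_{\ell,j}=U_{i,\ell}V_{j,\ell}/(2b)$ is non-negative, with column sums at most one. Let $S$ be the $N\times K$ matrix whose column $\ell$ has a single non-zero entry, equal to one, at an index $j$ maximizing $P_{\ell,j}$. Then $SP$ is non-negative, its column sums are at most one, and its trace is $T_i$.

The eigenvalues of $SP$ thus lie in the unit disc, and their moduli sum to at least $n$. It follows that $n\leq m$ and that the $n$ largest moduli are all at least $1/m$. The matrix of $n\times n$ minors of $SP$ therefore has an eigenvalue of modulus at least $m^{-n}$. As it has at most $m^n$ rows, one of its entries has modulus at least $m^{-2n}$. All minors of $S$ are $0$ or $\pm1$. By the Cauchy--Binet formula, there are $\Lambda\subset[K]$ and $J\subset N$, both of size $n$, such that
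\begin{equation}\label{minor}
|\det V_{J,\Lambda}|\prod_{\ell\in\Lambda}U_{i,\ell}\geq\Big(\frac{2b}{m^2K}\Big)^n .
\end{equation}

Fix $\Lambda$ and $J$ with $\det V_{J,\Lambda}\neq0$, and condition also on the $U_{i,\ell}$ with $\ell\notin\Lambda$. The constraints in the columns $J$ confine $(U_{i,\ell})_{\ell\in\Lambda}$ to a set of volume $(2\varepsilon)^n/|\det V_{J,\Lambda}|$. Where \eqref{minor} holds, these entries are positive, and by \ref{C:gen}(a) their joint density is at most
$$\frac{c_0^n}{\prod_{\ell\in\Lambda}U_{i,\ell}}\leq\Big(\frac{c_0m^2K}{2b}\Big)^n|\det V_{J,\Lambda}| .$$
There are at most $(mK)^n$ choices of $(\Lambda,J)$. So the conditional probability of $A_{i,n}$ is at most $(c_0m^3K^2\varepsilon/b)^n\leq m^{-n}$, which proves \eqref{row}.

Let $s=c\,m^{2-2/(p+2)}/\log^6m$, with $c$ small enough, and note that $s\geq m\log m$. If $\|UV^\top-M\|_F\leq\varepsilon$, then Lemma~\ref{l:hard} gives $\sum_i\lfloor T_i\rfloor\geq2s$ or $\sum_j\lfloor T'_j\rfloor\geq2s$. The rows of $U$ are conditionally independent. By \eqref{row} and a union bound over the values of the $\lfloor T_i\rfloor$, the first case has prior probability at most $(m+1)^mm^{-2s}$. The second case is symmetric. Therefore
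$$\pi(\|UV^\top-M\|_F\leq\varepsilon)\leq2(m+1)^mm^{-2s}\leq m^{-s},$$
and Lemma~\ref{l:mass} gives the theorem.
\end{proof}

Remark~\ref{r:bayes} follows from the last assertion of Lemma~\ref{l:mass}, applied to the same two bounds on the prior mass.

\end{document}
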